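\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Qrob}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\clip}{\operatorname{clip}}

\title{Conditioning Sets the Exponent:\\ Minimax Generalization in Domain Adaptation under Label Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax excess risk of learning under label shift with bounded importance weights and an arbitrary source label distribution. Suppose there are $k$ labels, $n$ labeled source samples, $n$ unlabeled target samples and $2^V$ candidate predictors, and that a black-box classifier has a normalized confusion matrix with smallest singular value at least $\sigma$. For $\sigma\ne1/\sqrt2$, the risk is of order $\sqrt{V/n}+\big(k/(n\log(en/V))\big)^{\alpha(\sigma)}$, capped at one. The exponent $\alpha(\sigma)$ is explicit. It rises from $1/2$ at $\sigma=0$ to $1$ at $\sigma=1/\sqrt2$, and equals $1$ beyond. The upper bound extends to general normed label spaces.
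\end{abstract}
\textit{keywords: label shift, domain adaptation, minimax rate, rare labels, Markov operator.}

\section{Introduction}
A predictor is often fitted on labeled data from one population and then used on another. Under label shift, the two populations differ in how often each label occurs, while the covariates of a given label look the same in both. Picture a hospital whose classifier assigns one of several thousand diagnoses to a patient record. A second hospital has records but no diagnoses, and must choose a decision rule for its own patients. A few diseases are common, most are rare, and the classifier tends to mistake a rare disease for a more common relative. Two questions arise:
\begin{itemize}
\item How many records are needed to choose a good rule? Must the prevalence of every disease be estimated first?
\item What does a weaker classifier cost?
\end{itemize}

The existing generalization theory estimates the importance weights by inverting a confusion matrix $T_g$, and then charges the error of the weights to the risk \citep{lipton2018,azizzadenesheli2019}. Our starting point is \citet{azizzadenesheli2020}, who develops this approach for categorical and normed label spaces and emphasizes the role of conditioning. With $k$ labels and $n$ samples, the resulting price of adaptation is of order $\|T_g^\dagger\|\sqrt{k\log k/n}$. In such a bound the conditioning multiplies a fixed rate. Moreover, when $g$ is a classifier, $\|T_g^\dagger\|$ is at least the reciprocal of the smallest label probability, so a single rare label makes the bound vacuous.

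In this paper we answer both questions with no assumption on the source label frequencies. We measure the classifier by the smallest singular value $\sigma$ of its confusion matrix after the label and output frequencies are normalized away. For a fixed finite class of predictors, the minimax excess risk is, up to constant factors and capped at one,
\begin{align}\label{eq:intro}
\frac1{\sqrt n}+\Big(\frac{k}{n\log n}\Big)^{\alpha(\sigma)} .
\end{align}
Here $\alpha(\sigma)=1$ for $\sigma>1/\sqrt2$. For $\sigma<1/\sqrt2$, it is the solution in $(1/2,1)$ of
\begin{align*}
\max_{x\ge0}\frac{\sinh((2\alpha-1)x)}{\cosh x}=\frac{\sigma}{\sqrt{1-\sigma^2}} .
\end{align*}
Thus the conditioning determines the exponent of the rate, with a phase transition at $1/\sqrt2$. Since $\alpha(\sigma)>1/2$ for every $\sigma>0$, generalization is strictly easier than weight estimation, whose error is at least of order $\min\{1,\sqrt{k/n}\}$.

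The mechanism is as follows. Rare labels of total mass about $\mu=k/(n\log n)$ cannot be resolved from the data. With a good classifier the damage stays of order $\mu$. With a weaker one, the uncertainty about a rare label contaminates the count of its more common relative, and solving the confusion equations magnifies it at each step up a hierarchy of labels. A singular value controls this magnification in $L^2$, whereas risk responds to errors in $L^1$. We show that the worst possible magnification is of order exactly $\mu^{\alpha(\sigma)-1}$.

Our proof has three parts. The first is a sharp tail bound for the inverse of a Markov operator whose spectrum is bounded away from zero. The second is an estimator that solves the importance weight equation and its adjoint on independent data, so that the leading error is the product of two biases. The third is a hierarchy of labels that attains the tail bound, with a moment-matched perturbation hidden in its leaves. The lower bound uses the zero-one loss and holds for every learner.

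\section{Preliminaries}
Let $\Prob$ and $\Qrob$ be the source and target laws of $(X,Y)\in\X\times\Y$. Label shift means that $d\Qrob/d\Prob=\omega(Y)$ for an importance weight function $\omega$. We assume $0\le\omega\le B$, where $B\ge2$ is fixed. We are given a loss $\ell:\Y\times\Y\to[0,1]$ and a finite class $\F$ of predictors $f:\X\to\Y$. Write
\begin{align*}
\ell_f(x,y)=\ell(y,f(x)),\qquad L(f,\Qrob)=\E_\Qrob[\ell_f]=\E_\Prob[\omega\,\ell_f].
\end{align*}
The excess risk of a predictor $\wh f$ is $L(\wh f,\Qrob)-\min_{f\in\F}L(f,\Qrob)$. The data are described in Table~\ref{tab:setting}. If the two sample sizes differ, our upper bound holds with the smaller one.

\begin{table}[h]
\centering
\caption{The learning problem}\label{tab:setting}
\begin{tabular}{l|l}
\toprule
\textbf{Assumptions}&\textbf{Data}\\
\midrule
$d\Qrob/d\Prob=\omega(Y)\le B$&$n$ i.i.d.\ pairs $(X,Y)$ from $\Prob$\\
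a fixed black box $g$ with $\sigma(\Prob)\ge\sigma$, see Eq.~\ref{eq:sigma}&$n$ i.i.d.\ covariates $X$ from $\Qrob_\X$\\
\bottomrule
\end{tabular}
\end{table}

We regard every function as an element of $L^2(\Prob)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The $L^p(\Prob)$ norm is $\|\cdot\|_p$, and $\clip_A$ is pointwise truncation to $[-A,A]$. The letters $c,C$ denote positive constants that depend only on $\sigma$ and $B$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

A random function $\xi$ is \emph{$s$-sub-Gaussian} if $\E\exp\langle h,\xi-\E\xi\rangle\le\exp(s^2\|h\|^2/2)$ for all $h$. The parameter is subadditive, both for sums and for martingale sums with conditionally sub-Gaussian increments. A deterministic linear map multiplies it by at most the norm of the map. Each of the bounds
\begin{align}\label{eq:sg}
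|\langle h,\xi-\E\xi\rangle|\le s\|h\|\sqrt{2t},\qquad \|\xi-\E\xi\|\le4s\sqrt{k+t}
\end{align}
fails with probability at most $2e^{-t}$. In the first, $h$ is fixed. In the second, $\xi$ takes values in a fixed subspace of dimension at most $k$, and the bound follows from a $1/2$-net of size $5^k$. See \citet{vershynin2018} for these standard facts.

\section{Problem Setup}
We describe the conditioning and the two equations that we solve, first for classification and then for regression.

\subsection{Categorical Label Spaces}\label{sec:cat}
Let $\Y=[k]$, let $g:\X\to[k]$ be a classifier fixed before the data are drawn, and put $U=g(X)$. A black box with values in the simplex can be used by drawing $U$ from its output. Define the orthogonal projections
\begin{align*}
Kh=\E_\Prob[h\mid Y],\qquad Gh=\E_\Prob[h\mid U],
\end{align*}
and the conditioning
\begin{align}\label{eq:sigma}
\sigma(\Prob)=\inf\{\|Gh\|:\ h=Kh,\ \|h\|=1\}.
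\end{align}
For $(T_g)_{u,y}=\Prob(U=u,Y=y)$, this is the smallest singular value of the matrix with entries $(T_g)_{u,y}/\sqrt{\Prob(U=u)\Prob(Y=y)}$, with null rows and columns removed. It equals one for a perfect classifier, whatever the label frequencies. It equals $k/\|T_g^\dagger\|$ when $Y$ and $U$ are uniform and $T_g$ is invertible.

Assume $\sigma(\Prob)\ge\sigma$ for some $\sigma\in(0,1)$. On the range of $K$, the operator $S=KG$ is self-adjoint and Markov, and its spectrum lies in $[\sigma^2,1]$. The function $q=G\omega$ satisfies $q(u)=\Qrob(U=u)/\Prob(U=u)$, and the weights solve $S\omega=Kq$. We also use the adjoint equation. For $f\in\F$, define $v_f$ and $a_f$ by
\begin{align}\label{eq:adjoint}
Sv_f=K\ell_f,\qquad a_f=Gv_f .
\end{align}
Then $a_f$ is a function of $U$, with $Ka_f=K\ell_f$ and $\|a_f\|\le\sigma^{-2}$. For any functions $w(Y)$ and $a(U)$,
\begin{align}\label{eq:dr}
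\E_\Qrob[a]+\E_\Prob[w(\ell_f-a)]-L(f,\Qrob)=\langle w-\omega,\ell_f-a_f\rangle-\langle w-\omega,a-a_f\rangle .
\end{align}
The first term on the right vanishes because $K(\ell_f-a_f)=0$. This is the usual doubly robust identity.

\textbf{The exponent:} For $\beta\in[0,1]$ let
\begin{align*}
\chi(\beta)=\sup_{x\ge0}\frac{\sinh(\beta x)}{\cosh x}.
\end{align*}
This function is convex and lower semicontinuous, it is positive on $(0,1]$, and $\chi(0)=0$, $\chi(1)=1$. It is therefore an increasing bijection of $[0,1]$. We define $\alpha=\alpha(\sigma)$ by
\begin{align}\label{eq:alpha}
\chi(2\alpha-1)=\min\Big\{1,\frac{\sigma}{\sqrt{1-\sigma^2}}\Big\}.
\end{align}
For $\sigma=0.1$, $0.25$ and $0.5$, the exponent is approximately $0.58$, $0.69$ and $0.87$. From now on $\sigma\neq1/\sqrt2$; Remark~\ref{rem:critical} discusses that value.

\subsection{General Normed Label Spaces}\label{sec:normed}
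For a normed space $\Y$ and a regressor $u:\X\to\Y$, \citet{azizzadenesheli2020} assumes that a Hilbert--Schmidt operator on a reproducing kernel Hilbert space has a bounded inverse. Such an operator is compact, so this forces the space to be finite dimensional. We work at a finite resolution explicitly, and do not require the weights to lie in the resulting space.

Let $\pi:\Y\to[k]$ be a measurable partition and let $g:\X\to[k]$ be fixed, for example $g=\pi\circ u$. Put $Kh=\E_\Prob[h\mid\pi(Y)]$, and define $G$, $\sigma(\Prob)$, $S$, $q$, $v_f$ and $a_f$ as before. The approximation error is
\begin{align*}
\varepsilon_\pi=\|\omega-K\omega\| .
\end{align*}
If $\omega-1$ has norm at most $\theta_{\max}$ in the space of a kernel $\kappa$, and $\|\kappa_y-\kappa_{y'}\|\le r$ within each cell, then $\varepsilon_\pi\le\theta_{\max}r$. Eq.~\ref{eq:dr} still holds. When $w$ is a function of $\pi(Y)$, its first term equals $\langle K\omega-\omega,\ell_f-a_f\rangle$, which is at most $C\varepsilon_\pi$ in absolute value.

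We prove the upper bound in this generality. Categorical labels are the case $\pi(y)=y$, where $\varepsilon_\pi=0$.

\section{Estimation and Generalization}
We first bound the solution of the adjoint equation, then construct the estimators, and then state the upper and lower bounds. The proofs are in the appendix.

\subsection{The Adjoint Equation}
The following lemma is the source of the exponent. Its constants depend neither on $k$ nor on the label frequencies.

\begin{lemma}\label{lem:tail}
Let $\sigma(\Prob)\ge\sigma$, let $r=Kr$ satisfy $|r|\le1$, and let $v=S^{-1}r$.
\begin{itemize}
\item[(i)] If $\sigma>1/\sqrt2$, then $\|v\|_\infty\le1/(2\sigma^2-1)$.
\item[(ii)] If $\sigma<1/\sqrt2$, then $\big\|v\,\one\{|v|\ge\mu^{\alpha-1}\}\big\|\le C\mu^{\alpha-1/2}$ for every $\mu\in(0,1]$.
\end{itemize}
\end{lemma}
See Appendix~\ref{pf:tail}. Part (ii) says that $S^{-1}$ maps bounded functions into weak $L^{1/(1-\alpha)}$.

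\subsection{Estimation}
A \emph{batch of size $b$} is a Poisson($b$) number of fresh samples. For $\Lambda\ge0$ define
\begin{align*}
c_j=\frac{2(-\Lambda)^j\,j!}{(2j+2)!},\qquad j=0,1,2,\dots,
\end{align*}
so that $c_0=1$. Take a source batch and a function $h(x,y)$. On a cell of $\pi(Y)$ that contains $N$ points of the batch, let $\wh Kh$ be $1-c_N$ times the average of $h$ over these points, and zero if $N=0$. Define $\wh Gh$ in the same way on the cells of $U$. For $\Lambda=0$ these are ordinary cell averages. For $\Lambda>0$, the factor $1-c_N$ compensates in expectation for rare cells being missed.

To estimate $q$, take a source batch and a target batch, both of size $b$. If they contain $N$ and $M$ points with $U=u$, respectively, set
\begin{align*}
\wh q(u)=(1-c_{N+1})\min\Big\{\frac{M}{N+1},\,2Be^{2\Lambda}\Big\}.
\end{align*}

\begin{lemma}\label{lem:cells}
There are functions $\gamma_K$ of $\pi(Y)$ and $\gamma_G$ of $U$, with values in $[0,1]$, such that $\E\wh Kh=\gamma_KKh$ and $\E\wh Gh=\gamma_GGh$ for every bounded $h$, and
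\begin{align*}
\|1-\gamma_K\|+\|1-\gamma_G\|+\|\E\wh q-q\|\le C\sqrt{\frac{k}{(1+\Lambda)b}} .
\end{align*}
If $|h|\le1$, then each of $\wh Kh$, $\wh Gh$ and $\wh q$ is bounded by $Ce^{3\Lambda}$ and is $Ce^{3\Lambda}/\sqrt b$-sub-Gaussian.
\end{lemma}
See Appendix~\ref{pf:cells}. Now fix $\delta\in(0,1)$ and put
\begin{align}\label{eq:params}
V=\log\frac{e|\F|}{\delta},\qquad H=\log\frac{en}{V},\qquad \mu=\max\Big\{\frac{k}{nH},\Big(\frac Vn\Big)^{1/(2\alpha)}\Big\}.
\end{align}
We assume $V\le n$ and $\mu\le1$, since otherwise no nontrivial guarantee is claimed. Let $A=\mu^{\alpha-1}$ if $\sigma<1/\sqrt2$, and $A=1/(2\sigma^2-1)$ otherwise. Put $\rho=\sqrt{1-\sigma^2}$, $\lambda=(2\alpha-1)/120$, and
\begin{align*}
I=\Big\lceil\frac{\log H}{\log(1/\rho)}\Big\rceil,\quad J=I+\Big\lceil\frac{\log n}{\log(1/\rho)}\Big\rceil,\quad b_i=\frac{n}{50i^2},\quad \Lambda_i=\frac{\lambda H}{i^2}\one\{i\le I\}.
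\end{align*}

An equation $Sz=Kh$ can be written as $z=K[h+z-Gz]$. We solve it by the following iteration, in which the index counts the steps that remain. Given a clipping level $A'$, start at $z_J=0$, and for $i=J,\dots,1$ set
\begin{align}\label{eq:iter}
\Psi_i(z)=\wh K_i\big[\wh h_i+z\,\wh G_i1-\wh G_iz\big],\qquad
z_{i-1}=\begin{cases}\clip_{A'}\Psi_i(z_i),&i>I,\\ \Psi_i(z_i),&i\le I.\end{cases}
\end{align}
Each of $\wh K_i$, $\wh G_i$ and $\wh q_i$ uses fresh batches with parameters $(b_i,\Lambda_i)$. We use the iteration twice:
\begin{itemize}
\item With $\wh h_i=\wh q_i$ and $A'=B$, we obtain $\wh\omega=z_0$.
\item With $\wh h_i=\ell_f$ and $A'=A$, we obtain $\wh a_f=\wh G_0z_0$, where $\wh G_0$ uses a fresh batch with parameters $(n/50,\lambda H)$. These batches are shared by all $f\in\F$ and are disjoint from those used for $\wh\omega$.
\end{itemize}
The clipped steps reach the accuracy of an ordinary estimator. The last $I$ steps are affine. They reduce the bias by a further factor $\sqrt H$, at the price of a larger variance. The factor $\wh G_i1$ keeps the mean of each step a contraction even where the outputs of $g$ are rare.

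\begin{lemma}\label{lem:solver}
Let $\A$ be the $\sigma$-algebra generated by the batches of the steps $i>I$, and let $\Gamma=e^{15\lambda H}$.
\begin{itemize}
\item[(i)] We have $|\wh\omega|\le C\Gamma$ and $|\wh a_f|\le C\Gamma A$. Given $\A$, the functions $\wh\omega$ and $\wh a_f$ are independent and sub-Gaussian, with parameters $C\Gamma/\sqrt{nH}$ and $C\Gamma A/\sqrt{nH}$.
\item[(ii)] With probability at least $1-\delta/3$, for all $f\in\F$,
\begin{align*}
\big\|\E[\wh\omega\mid\A]-\omega\big\|\le C(\sqrt\mu+\varepsilon_\pi),\qquad \big\|\E[\wh a_f\mid\A]-a_f\big\|\le CA\sqrt\mu .
\end{align*}
\end{itemize}
\end{lemma}
See Appendix~\ref{pf:solver}. When $\varepsilon_\pi=0$, the product of the two biases is at most $CA\mu\asymp\mu^\alpha$.

\subsection{Generalization}
We insert the two estimates into Eq.~\ref{eq:dr} and minimize.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
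\textbf{Algorithm 1: Importance Weighted ERM with an Adjoint Correction}
\begin{enumerate}
\item \textbf{Inputs:} the two samples, $\F$, $\ell$, $g$, $\pi$, $\sigma$, $B$, $\delta$.
\item Compute $\wh\omega$ and $(\wh a_f)_{f\in\F}$, drawing the batches from the first half of each sample. If the data run out, set $\wh L\equiv0$ and go to step 4.
\item With empirical means over the second halves, compute
\[\wh L(f)=\E_{\wh\Qrob}[\wh a_f]+\E_{\wh\Prob}\big[\wh\omega\,(\ell_f-\wh a_f)\big],\quad\text{truncated to }[0,1].\]
\item Return $\wh f\in\arg\min_{f\in\F}\wh L(f)$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Generalization Guarantee]\label{thm:upper}
Suppose that $\sigma(\Prob)\ge\sigma$, $\omega\le B$, and $V=\log(e|\F|/\delta)\le n$. With probability at least $1-\delta$,
\begin{align*}
\max_{f\in\F}\big|\wh L(f)-L(f,\Qrob)\big|\le C\bigg(\sqrt{\frac Vn}+\Big(\frac{k}{n\log(en/V)}\Big)^{\alpha(\sigma)}+\varepsilon_\pi\bigg).
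\end{align*}
The excess risk of $\wh f$ is then at most twice the right-hand side.
\end{theorem}
See Appendix~\ref{pf:upper}. The theorem needs no lower bound on the label probabilities and, for normed labels, no assumption on a label density.

\subsection{Minimax Optimality}
We return to categorical labels. For integers $k\ge2$ and $1\le V\le n$, let
\begin{align*}
\epsilon_\sigma(n,k,V)=\min\bigg\{1,\ \sqrt{\frac Vn}+\Big(\frac{k}{n\log(en/V)}\Big)^{\alpha(\sigma)}\bigg\}.
\end{align*}

\begin{theorem}\label{thm:lower}
There are a finite set $\X$, a classifier $g:\X\to[k]$ and a class $\F$ of $2^V$ classifiers with the following property. For every learner, even one whose output may lie outside $\F$, there is a label shift pair $(\Prob,\Qrob)$ with $\sigma(\Prob)\ge\sigma$ and $\omega\le2$ on which its excess zero-one risk is at least $c\,\epsilon_\sigma(n,k,V)$ with probability at least $1/4$. The class $\F$ contains the Bayes classifier of $\Qrob$.
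\end{theorem}
See Appendix~\ref{pf:lower}. Define the minimax excess risk $\mathfrak R(n,k,V)$ as the infimum of all $\epsilon$ with the following property. For every $\X$, $g$, $\ell$ and $\F$ with $|\F|\le2^V$, some learner has excess risk at most $\epsilon$, with probability at least $9/10$, on every pair with $\sigma(\Prob)\ge\sigma$ and $\omega\le B$.

\begin{theorem}[Minimax Rate]\label{thm:main}
For every $\sigma\in(0,1)\setminus\{1/\sqrt2\}$ and $B\ge2$, uniformly over $k\ge2$ and $1\le V\le n$,
\begin{align*}
\mathfrak R(n,k,V)\asymp\epsilon_\sigma(n,k,V).
\end{align*}
\end{theorem}
This follows from Theorem~\ref{thm:upper} with $\delta=1/10$ and from Theorem~\ref{thm:lower}.

\begin{remark}[Number of labels]
Fix $V$. The minimax excess risk tends to zero if and only if $k=o(n\log n)$. The supervised rate $n^{-1/2}$ is attainable if and only if $k=O(n^{1-1/(2\alpha(\sigma))}\log n)$. The power of $n$ in this condition is $1/2$ above the threshold, about $0.43$ at $\sigma=0.5$, and about $0.13$ at $\sigma=0.1$.
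\end{remark}

\begin{remark}[Comparison with \citet{azizzadenesheli2020}]
Suppose that $g$ is perfect and the source labels are uniform. Estimating $\omega$ in $L^1(\Prob)$ then amounts to estimating a distribution on $k$ points in total variation, for which the minimax error is of order $\min\{1,\sqrt{k/n}\}$. A generalization bound that pays the error of the weights therefore cannot reach the rate of Theorem~\ref{thm:main}, for any $\sigma$.
\end{remark}

\begin{remark}[The threshold]\label{rem:critical}
The minimax risk is nonincreasing in $\sigma$, and $\alpha$ is continuous. Hence at $\sigma=1/\sqrt2$ the lower bound holds with exponent $1$ and the upper bound holds with every exponent below $1$. We do not claim matching constants at this value.
\end{remark}

Unlabeled data are often plentiful. They cannot improve the exponent.
\begin{proposition}\label{prop:unlimited}
Let $n$ be large enough and $n^{1-1/(2\alpha)}\le k\le n/\log^2n$. Suppose that the learner is given $\Qrob_\X$ exactly. Then the conclusion of Theorem~\ref{thm:lower} holds for $V=1$, with the lower bound $c\,(k/n)^{\alpha(\sigma)}/\log^2n$.
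\end{proposition}
See Appendix~\ref{pf:unlimited}.

\section{Related Works}
Correcting a classifier for new label frequencies is a classical problem \citep{saerens2002}. Finite-sample guarantees for confusion matrix estimators are due to \citet{lipton2018} and \citet{azizzadenesheli2019}, and were extended to general statistics and normed labels by \citet{azizzadenesheli2020}. \citet{garg2020} analyze the likelihood approach, and \citet{li2026} give tighter confidence regions for the weights. These results control the error of the weights. \citet{maity2022} obtain minimax rates for binary labels under smoothness assumptions, where the difficulty lies in the covariates. For continuous labels, \citet{zhang2013} match kernel embeddings, \citet{kim2024} prove consistency of a regularized estimator, and \citet{liu2026} obtain optimal rates for the weights under a source condition. To our knowledge, none of this work gives the minimax risk for arbitrary label frequencies, or a rate whose exponent varies with a fixed condition number.

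Doubly robust estimation goes back to \citet{robins1994}, and \citet{lee2025} develop the corresponding estimator under label shift. Fitting the two nuisance functions on independent samples, so that only their biases multiply, is an idea of \citet{newey2018}. Our count corrections are in the tradition of \citet{good1956}, \citet{orlitsky2016} and \citet{wu2019}, and the moment matching in the leaves of our construction follows \citet{wu2019}. \citet{ma2021} use related tools for off-policy evaluation. Polynomial approximation of a matrix inverse from few samples appears in \citet{kong2018} and \citet{chen2024}.

The closest rate that we know concerns the average treatment effect with a $k$-valued confounder. \citet{zeng2024} prove the lower bound $n^{-1/2}+k/(n\log n)$, and \citet{tan2026} report a matching estimator. That functional is a sum over cells, so an error in one cell does not spread to the others, and the exponent is one. Under label shift the confusion matrix couples the cells. Our result shows that this coupling is harmless above $\sigma=1/\sqrt2$ and changes the exponent below it.

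On the analytic side, \citet{shneiberg1974} showed that invertibility persists in nearby spaces of an interpolation scale. The untruncated form of Eq.~\ref{eq:pointwise} below is the upper companion of the Stroock--Varopoulos inequality, and its constant appears in \citet{liskevich1996}. We prove a truncated form with a remainder. The remainder gives the endpoint bound of Lemma~\ref{lem:tail}, which we need to obtain the rate up to constants.

\section{Conclusion}
We found the minimax excess risk of learning under label shift with arbitrary source label frequencies. The rate is always faster than that of weight estimation, and its exponent is determined by the conditioning of the black box. In the hospital example, improving the classifier up to $\sigma=1/\sqrt2$ reduces the worst-case number of records by a power of the desired accuracy. Beyond that point it changes only constants.

Several questions remain. Our estimator uses a lower bound on $\sigma(\Prob)$ and solves one adjoint equation per candidate predictor, and it would be useful to remove both requirements. We have not determined the rate when unlabeled data are much scarcer than labeled data. For normed label spaces, we do not know whether the term $\varepsilon_\pi$ is optimal over a given smoothness class.

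\begin{thebibliography}{99}\small
\bibitem[Azizzadenesheli(2020)]{azizzadenesheli2020} K.~Azizzadenesheli. Importance weight estimation and generalization in domain adaptation under label shift. arXiv:2011.14251, 2020.
\bibitem[Azizzadenesheli et~al.(2019)]{azizzadenesheli2019} K.~Azizzadenesheli, A.~Liu, F.~Yang, and A.~Anandkumar. Regularized learning for domain adaptation under label shifts. \emph{ICLR}, 2019.
\bibitem[Chen et~al.(2024)]{chen2024} X.~Chen, L.~Liu, and R.~Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.
\bibitem[Garg et~al.(2020)]{garg2020} S.~Garg, Y.~Wu, S.~Balakrishnan, and Z.~Lipton. A unified view of label shift estimation. \emph{NeurIPS}, 2020.
\bibitem[Good and Toulmin(1956)]{good1956} I.~J. Good and G.~H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 1956.
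\bibitem[Kim et~al.(2024)]{kim2024} H.~Kim, X.~Zhang, J.~Zhao, and Q.~Tian. ReTaSA: A nonparametric functional estimation approach for addressing continuous target shift. \emph{ICLR}, 2024.
\bibitem[Kong and Valiant(2018)]{kong2018} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.
\bibitem[Lee et~al.(2025)]{lee2025} S.~Lee, Y.~Ma, and J.~Zhao. Doubly flexible estimation under label shift. \emph{Journal of the American Statistical Association}, 2025.
\bibitem[Li et~al.(2026)]{li2026} M.~Li, K.~Han, and Y.~Ma. From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802, 2026.
\bibitem[Lipton et~al.(2018)]{lipton2018} Z.~Lipton, Y.-X. Wang, and A.~Smola. Detecting and correcting for label shift with black box predictors. \emph{ICML}, 2018.
\bibitem[Liskevich and Semenov(1996)]{liskevich1996} V.~Liskevich and Yu.~Semenov. Some problems on Markov semigroups. In \emph{Schr\"odinger Operators, Markov Semigroups, Wavelet Analysis, Operator Algebras}. Akademie Verlag, 1996.
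\bibitem[Liu and Guo(2026)]{liu2026} R.-R. Liu and Z.-C. Guo. Learning under target shift: Optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785, 2026.
\bibitem[Ma et~al.(2021)]{ma2021} C.~Ma, B.~Zhu, J.~Jiao, and M.~Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.
\bibitem[Maity et~al.(2022)]{maity2022} S.~Maity, Y.~Sun, and M.~Banerjee. Minimax optimal approaches to the label shift problem in non-parametric settings. \emph{Journal of Machine Learning Research}, 2022.
\bibitem[Newey and Robins(2018)]{newey2018} W.~Newey and J.~Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
\bibitem[Orlitsky et~al.(2016)]{orlitsky2016} A.~Orlitsky, A.~T. Suresh, and Y.~Wu. Optimal prediction of the number of unseen species. \emph{PNAS}, 2016.
\bibitem[Rivlin(1974)]{rivlin1974} T.~J. Rivlin. \emph{The Chebyshev Polynomials}. Wiley, 1974.
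\bibitem[Robins et~al.(1994)]{robins1994} J.~Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 1994.
\bibitem[Saerens et~al.(2002)]{saerens2002} M.~Saerens, P.~Latinne, and C.~Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. \emph{Neural Computation}, 2002.
\bibitem[Shneiberg(1974)]{shneiberg1974} I.~Ya. Shneiberg. Spectral properties of linear operators in interpolation families of Banach spaces. \emph{Mat. Issled.}, 1974.
\bibitem[Tan and Syrgkanis(2026)]{tan2026} J.~Tan and V.~Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
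\bibitem[Wu and Yang(2019)]{wu2019} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 2019.
\bibitem[Zeng et~al.(2024)]{zeng2024} Z.~Zeng, S.~Balakrishnan, Y.~Han, and E.~Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
\bibitem[Zhang et~al.(2013)]{zhang2013} K.~Zhang, B.~Sch\"olkopf, K.~Muandet, and Z.~Wang. Domain adaptation under target and conditional shift. \emph{ICML}, 2013.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{pf:tail}
\begin{proof}
Let $Y'$ be a conditionally independent copy of $Y$ given $U$. For $h$ in the range of $K$, write $h'=h(Y')$. The pair $(Y,Y')$ is exchangeable and $Sh=\E[h'\mid\pi(Y)]$. Thus $S$ is a stochastic matrix on the cells, and
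\begin{align*}
\mathcal E(h_1,h_2):=\langle h_1-Sh_1,h_2\rangle=\tfrac12\E[(h_1-h_1')(h_2-h_2')],\qquad 0\le\mathcal E(h,h)\le(1-\sigma^2)\|h\|^2 .
\end{align*}

(i) Applying $\langle Sh,h\rangle\ge\sigma^2\|h\|^2$ to the indicator of a cell shows that each diagonal entry of $S$ is at least $\sigma^2$. At a cell where $|v|$ is largest,
\[1\ge|Sv|\ge\sigma^2\|v\|_\infty-(1-\sigma^2)\|v\|_\infty .\]

(ii) \emph{A pointwise inequality.} Let $p\ge2$, $\beta=1-2/p$, $\chi=\chi(\beta)$ and $T\in(0,\infty]$. For real $x$ define
\begin{align*}
m(x)=\min(|x|,T)^{p/2-1},\qquad \psi(x)=x\,m(x),\qquad \phi(x)=x\,m(x)^2 ,
\end{align*}
with $m\equiv1$ if $p=2$. We claim that for all real $x,y$,
\begin{align}\label{eq:pointwise}
(x-y)(\phi(x)-\phi(y))\le\Big(1+\chi^2-\tfrac9{25}\chi^2\,\one\{\max(|x|,|y|)\ge4T\}\Big)(\psi(x)-\psi(y))^2 .
\end{align}
Expanding both products gives
\[(x-y)(\phi(x)-\phi(y))=(\psi(x)-\psi(y))^2-xy\,(m(x)-m(y))^2 .\]
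The claim is therefore immediate unless $xy<0$ and $m(x)\ne m(y)$. In that case we may assume $|x|>|y|$, and then $|y|<T$. Define $z,w\ge0$ by
\[\min(|x|,T)/|y|=e^{4z/p},\qquad |x|/\min(|x|,T)=e^{2w}.\]
Then $m(x)/m(y)=e^{2\beta z}$ and $|\psi(x)/\psi(y)|=e^{2(z+w)}$. Since $\psi(x)$ and $\psi(y)$ have opposite signs, dividing numerator and denominator by $\sqrt{|\psi(x)\psi(y)|}$ gives
\begin{align*}
\frac{\sqrt{|xy|}\,(m(x)-m(y))}{|\psi(x)-\psi(y)|}=\frac{\sinh(\beta z)}{\cosh(z+w)}\le\frac{\chi}{\cosh w}.
\end{align*}
If $|x|\ge4T$, then $\cosh w\ge5/4$. This proves Eq.~\ref{eq:pointwise}.

Now write $\psi=\psi(v)$ and $\phi=\phi(v)$. We have $v\phi=\psi^2$ and $|\phi|\le|v|^{p-1}$. Testing $Sv=r$ against $\phi$ and using Eq.~\ref{eq:pointwise},
\begin{align}\label{eq:energy}
\E|v|^{p-1}&\ge\langle Sv,\phi\rangle=\|\psi\|^2-\mathcal E(v,\phi)\nonumber\\
&\ge\Big[\|\psi\|^2-(1+\chi^2)\mathcal E(\psi,\psi)\Big]+\tfrac9{50}\chi^2\,\E\big[(\psi-\psi')^2\one\{|v|\ge4T\}\big].
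\end{align}

\emph{Below the endpoint.} Let $p_*=1/(1-\alpha)>2$, so that $1-2/p_*=2\alpha-1$. For $2\le p<p_*$, Eq.~\ref{eq:alpha} shows that $\eta_p=1-(1+\chi^2)(1-\sigma^2)$ is positive. With $T=\infty$, Eq.~\ref{eq:energy} gives $\|v\|_p^{p-1}\ge\eta_p\|v\|_p^p$, that is, $\|v\|_p\le1/\eta_p$. Taking $p=\max(2,p_*-1)$, we obtain $\E|v|^{p_*-1}\le C$.

\emph{The endpoint.} Take $p=p_*$ and $T<\infty$. Now $1+\chi^2=1/(1-\sigma^2)$. The bracket in Eq.~\ref{eq:energy} equals $\langle\Xi\psi,\psi\rangle$, where $\Xi=(S-\sigma^2)/(1-\sigma^2)$. The spectrum of $\Xi$ lies in $[0,1]$, so the bracket is at least $\|\Xi\psi\|^2$. Hence
\begin{align*}
\|\Xi\psi\|^2\le C,\qquad \E\big[(\psi-\psi')^2\one\{|v|\ge4T\}\big]\le C .
\end{align*}
Since $\psi=\Xi\psi+(1-\sigma^2)^{-1}\E[\psi-\psi'\mid\pi(Y)]$, Jensen's inequality gives $\|\psi\,\one\{|v|\ge4T\}\|\le C$. On this event $\psi=vT^{p_*/2-1}$, so
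\[\big\|v\,\one\{|v|\ge4T\}\big\|\le CT^{1-p_*/2}.\]
The choice $4T=\mu^{\alpha-1}=\mu^{-1/p_*}$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cells}}\label{pf:cells}
\begin{proof}
Fix a cell of positive source probability and let $t=b\,\Prob(\text{cell})$. Its count $N$ is Poisson($t$), and different cells are independent.

\emph{Means.} Summing the power series,
\begin{align*}
\E c_N=e^{-t}\,\frac{2(1-\cos\sqrt{\Lambda t})}{\Lambda t},
\end{align*}
where the fraction is read as $1$ when $\Lambda=0$. The fraction lies between $0$ and $\min\{1,4/(\Lambda t)\}$. Therefore
\begin{align}\label{eq:Ec}
0\le\E c_N\le\min\Big\{1,\frac5{(1+\Lambda)t}\Big\}\le\sqrt{\frac{5}{(1+\Lambda)t}} .
\end{align}
Also $|c_j|\le\Lambda^j/\big(j!\binom{2j}j\big)\le e^\Lambda2^{-j}$. Given $N\ge1$, the cell average is unbiased. So the formulas for $\E\wh Kh$ and $\E\wh Gh$ hold with $\gamma=1-\E c_N$ on the cell.

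For $\wh q$, let $\vartheta=q(u)\le B$, $R=M/(N+1)$ and $\Theta=2Be^{2\Lambda}$. The count $M$ is Poisson($\vartheta t$) and independent of $N$. Thus
\[\E[(1-c_{N+1})R]=\vartheta\sum_{j\ge1}e^{-t}\frac{t^j}{j!}(1-c_j)=\vartheta(1-\E c_N).\]
We always have $R\le M$. The event $N\le t/2$ has probability at most $e^{-t/8}$, and outside it
\begin{align}\label{eq:ratio}
|R-\vartheta|\le\frac2t\big(|M-\vartheta t|+B|N-t|+B\big).
\end{align}
It follows that $\E(R-\vartheta)^2\le C\min(1,1/t)\le C/\sqrt t$. Since $\vartheta\le\Theta/2$, we have $(R-\Theta)_+\le(R-\vartheta)^2/(2\Theta)$. The truncation at $\Theta$ therefore changes the mean by at most $Ce^{-\Lambda}/\sqrt t$, and
\[|\E\wh q(u)-q(u)|\le C/\sqrt{(1+\Lambda)t}.\]
Square this bound and Eq.~\ref{eq:Ec}, multiply by $\Prob(\text{cell})=t/b$, and sum over at most $k$ cells. This proves the displayed inequality of the lemma.

\emph{Fluctuations.} The uniform bounds follow from $|1-c_j|\le2e^\Lambda$. Let $\bar h$ be the cell average of $h$ and $h_0$ its population mean on the cell. Then
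\begin{align*}
|(1-c_N)\bar h-h_0|\le|\bar h-h_0|\one\{N>t/2\}+e^\Lambda2^{-t/2}+3e^\Lambda\one\{N\le t/2\}.
\end{align*}
By Eq.~\ref{eq:ratio},
\begin{align*}
|\wh q(u)-\vartheta|\le Ce^{3\Lambda}\Big(\min\Big\{1,\frac{|M-\vartheta t|}t\Big\}+\min\Big\{1,\frac{|N-t|}t\Big\}+\frac1{\sqrt t}+\one\{N\le t/2\}\Big).
\end{align*}
Both right-hand sides have scalar sub-Gaussian norm at most $Ce^{3\Lambda}/\sqrt t$. For the cell average this is Hoeffding's inequality given $N$. For the indicator it follows from $\Pr(N\le t/2)\le e^{-t/8}$. For the two minima it follows from the Poisson tail bound $\Pr(|M-\vartheta t|\ge ts)\le2e^{-ts^2/(4B)}$ for $0\le s\le1$, and from the same bound for $N$.

Let $\xi$ be any of the three estimators after centering. For a test function whose mean on cell $j$ is $\tau_j$, the inner product with $\xi$ is $\sum_j\Prob(\text{cell }j)\tau_j\xi_j$. The summands are independent, so the sum has variance proxy at most
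\[\sum_j\Prob(\text{cell }j)^2\tau_j^2\,\frac{Ce^{6\Lambda}}{b\,\Prob(\text{cell }j)}=\frac{Ce^{6\Lambda}}b\sum_j\Prob(\text{cell }j)\tau_j^2 .\]
The last sum is at most the squared norm of the test function.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:solver}}\label{pf:solver}
\begin{proof}
Here the batches are drawn from unlimited independent streams. We account for running out of data in Appendix~\ref{pf:upper}.

We treat the two uses of Eq.~\ref{eq:iter} together. In each there are a right-hand side $h$ and a function $z^*=Kz^*$ with
\[|z^*|\le A',\qquad \|Sz^*-Kh\|\le\eta .\]
For the weights, take $h=q$, $z^*=K\omega$ and $\eta=\varepsilon_\pi$. For the adjoint, take $h=\ell_f$ and $z^*=\clip_Av_f$. Lemma~\ref{lem:tail} gives $\|z^*-v_f\|\le CA\sqrt\mu$, so we may take $\eta=CA\sqrt\mu$. In both cases $A'\ge1$.

\emph{One step.} By Lemma~\ref{lem:cells} and independence, for a fixed $z=Kz$,
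\begin{align*}
\Phi_i(z):=\E\Psi_i(z)=\gamma_KK\big[\E\wh h_i+\gamma_G(z-Gz)\big].
\end{align*}
This map is affine. Its linear part $\mathsf M_i$ has norm at most $\rho$, because $\|z-Gz\|^2=\|z\|^2-\|Gz\|^2\le\rho^2\|z\|^2$. Moreover,
\begin{align*}
\Phi_i(z^*)-z^*=(\gamma_K-1)z^*+\gamma_KK\big[(\E\wh h_i-h)+(h-Gz^*)+(\gamma_G-1)(z^*-Gz^*)\big],
\end{align*}
and hence
\begin{align}\label{eq:drift}
\|\Phi_i(z^*)-z^*\|\le\eta+CA'\sqrt{\frac{k}{(1+\Lambda_i)b_i}} .
\end{align}
Next apply Lemma~\ref{lem:cells} to the three terms inside the bracket of Eq.~\ref{eq:iter}, and then to $\wh K_i$ conditionally on that bracket. This gives
\begin{align}\label{eq:step}
1+\|\Psi_i(z)\|_\infty\le Ce^{6\Lambda_i}(1+\|z\|_\infty),\qquad \Psi_i(z)\text{ is }\frac{Ce^{6\Lambda_i}(1+\|z\|_\infty)}{\sqrt{b_i}}\text{-sub-Gaussian}.
\end{align}
Let $\xi_i=\Psi_i(z_i)-\Phi_i(z_i)$. These are martingale differences in the order $i=J,\dots,1$.

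\emph{Proof of (i).} We have $|z_I|\le A'$ and $6\sum_i\Lambda_i\le10\lambda H$. Also $C^I$ is at most a constant times a fixed power of $H$, and so at most $Ce^{\lambda H}$. By Eq.~\ref{eq:step}, $|z_0|\le Ce^{11\lambda H}A'$, and for $i\le I$ the increment $\xi_i$ is conditionally $Ce^{11\lambda H}A'i/\sqrt n$-sub-Gaussian. Since the last $I$ steps are not clipped,
\begin{align*}
z_0=\bar z+\sum_{i=1}^I\mathsf M_1\cdots\mathsf M_{i-1}\xi_i,\qquad \bar z:=\Phi_1\circ\dots\circ\Phi_I(z_I)=\E[z_0\mid\A].
\end{align*}
As $\sum_ii\rho^{i-1}\le C$, the function $z_0$ is $Ce^{11\lambda H}A'/\sqrt n$-sub-Gaussian given $\A$. Applying $\wh G_0$ multiplies both bounds by at most $Ce^{3\lambda H}$. Finally, $e^{14\lambda H}\le C\Gamma/\sqrt H$. Conditional independence holds because $\wh\omega$ and $\wh a_f$ use disjoint batches.

\emph{Proof of (ii).} Clipping does not increase the distance to $z^*$. Therefore
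\begin{align}\label{eq:unroll}
\|\bar z-z^*\|\le\rho^JA'+\sum_{i=1}^J\rho^{i-1}\|\Phi_i(z^*)-z^*\|+\sum_{i=I+1}^J\rho^{i-1}\|\xi_i\| .
\end{align}
For $i>I$ we have $\Lambda_i=0$ and $|z_i|\le A'$. Use Eq.~\ref{eq:sg} with $t=V+i+1$, and a union bound over $i$ and over the $|\F|+1$ runs. With probability at least $1-\delta/3$, every run satisfies
\[\|\xi_i\|\le CA'i^2\sqrt{(k+V)/n}\qquad\text{for all }i>I.\]
By Eq.~\ref{eq:params}, $\mu\ge V/n$ and $(k+V)/n\le2H\mu$. For $i>I$ we also have $\sqrt H\le\rho^{-i/2}$. So by Eq.~\ref{eq:drift}, an index $i>I$ contributes at most $\rho^{i-1}\eta+CA'i^2\rho^{i/2}\sqrt\mu$ to Eq.~\ref{eq:unroll}.

For $i\le I$ we have $(1+\Lambda_i)b_i\ge\lambda nH/(50i^4)$, so such an index contributes at most $\rho^{i-1}(\eta+CA'i^2\sqrt\mu)$. Finally, $\rho^J\le1/n\le\sqrt\mu$. Summing,
\[\|\bar z-z^*\|\le C(\eta+A'\sqrt\mu).\]
For the weights this proves the claim, since $\|z^*-\omega\|=\varepsilon_\pi$. For the adjoint, $\E[\wh a_f\mid\A]=\gamma_GG\bar z$ with $\|1-\gamma_G\|\le C\sqrt\mu$. Hence
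\[\|\gamma_GG\bar z-Gv_f\|\le\|\bar z-z^*\|+A\|1-\gamma_G\|+\|z^*-v_f\|\le CA\sqrt\mu .\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
\begin{proof}
The left-hand side is at most one. We may therefore assume $\mu\le1$ and $V\le cn$ for a small constant $c$. The number of points requested from either sample is Poisson with mean at most $n/4$. So the data run out with probability at most $2e^{-c'n}\le\delta/3$, where $c'$ is an absolute constant. Outside this event, the algorithm agrees with its version on unlimited streams, which we now analyze.

Put $\tau=\sqrt{V/n}$ and $\zeta=\sqrt\mu+\varepsilon_\pi$. By Eq.~\ref{eq:params}, $\tau\le\sqrt\mu\,(V/n)^{(2\alpha-1)/(4\alpha)}$. Since $30\lambda\le(2\alpha-1)/(4\alpha)$, we get
\begin{align}\label{eq:gain}
\Gamma^2\tau\le C\sqrt\mu .
\end{align}
Decompose
\[\wh\omega-\omega=e+\xi,\qquad \wh a_f-a_f=e_f+\xi_f,\]
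where $e$ and $e_f$ are the conditional means given $\A$. On the event of Lemma~\ref{lem:solver}(ii), $\|e\|\le C\zeta$ and $\|e_f\|\le CA\sqrt\mu$.

Apply Eq.~\ref{eq:sg} given $\A$, with $t=V+4$. For the last inequality below, condition also on $\wh\omega$. By Lemma~\ref{lem:solver}(i) and a union bound, with probability at least $1-\delta/6$ the following hold for all $f$:
\begin{align*}
\|\xi\|&\le C\Gamma\sqrt\mu,&\|\xi_f\|&\le C\Gamma A\sqrt\mu,\\
|\langle\xi,e_f\rangle|&\le C\Gamma\tau\|e_f\|,&|\langle e+\xi,\xi_f\rangle|&\le C\Gamma A\tau\|e+\xi\| .
\end{align*}
Together with Eq.~\ref{eq:gain}, they give
\begin{align*}
|\langle\wh\omega-\omega,\wh a_f-a_f\rangle|\le|\langle e,e_f\rangle|+|\langle\xi,e_f\rangle|+|\langle e+\xi,\xi_f\rangle|\le CA\sqrt\mu\,\zeta .
\end{align*}
By Eq.~\ref{eq:dr} and Section~\ref{sec:normed}, the mean of the untruncated $\wh L(f)$, given $\wh\omega$ and $\wh a_f$, is within $C\varepsilon_\pi+CA\sqrt\mu\,\zeta$ of $L(f,\Qrob)$.

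It remains to bound the sampling error in step 3. Let $F=\wh\omega(\ell_f-\wh a_f)$. Then $|F|\le C\Gamma^2A$, and
\[F=\omega(\ell_f-a_f)-\omega(\wh a_f-a_f)+(\wh\omega-\omega)(\ell_f-\wh a_f),\]
so $\|F\|\le C+C\Gamma^2A\zeta$. The function $\wh a_f$ obeys the same two bounds under $\Qrob$, since $\omega\le B$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/6$ all the empirical means deviate by at most
\[C\tau(1+\Gamma^2A\zeta)+C\tau^2\Gamma^2A\le C\tau+CA\sqrt\mu\,\zeta .\]
Here we used Eq.~\ref{eq:gain} and $\tau\le\sqrt\mu$.

Now $A\mu\le C\mu^\alpha$ and $A\sqrt\mu\le C$. The total error is therefore at most $C(\tau+\mu^\alpha+\varepsilon_\pi)$, and $\mu^\alpha\le(k/(nH))^\alpha+\tau$. Truncation to $[0,1]$ can only reduce the error.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
\begin{proof}
We use Assouad's argument in the following form. Let $h$ be uniform on $\{\pm1\}^V$, and suppose that flipping one coordinate changes the law of the data by at most $0.3$ in total variation. Then any guess of $h$ errs on each coordinate with probability at least $0.35$. It therefore errs on at least $V/10$ coordinates with probability at least $0.25/0.9>0.27$.

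It suffices to prove the bound for each of the two terms of $\epsilon_\sigma$ separately.

\medskip\noindent\emph{Step 1: the term $\sqrt{V/n}$.}
Use two labels $\pm1$, take $\Qrob=\Prob$, and let $\X$ be the disjoint union of $\{\pm1\}$ and $[V]$. With probability $1-\eta$, the label is uniform and $X=Y$. With probability $\eta$, $X$ is uniform on $[V]$ and $\E[Y\mid X=v]=h_v\Delta$, where $\Delta=\sqrt{V/n}/10$. Let $g$ be the identity on $\{\pm1\}$ and constant on $[V]$. Let $\F$ consist of the $2^V$ binary classifiers that are the identity on $\{\pm1\}$.

The confusion matrix is entrywise within $\eta$ of half the identity, so $\sigma(\Prob)\ge\sigma$ for a small $\eta=\eta(\sigma)$. The law of $X$ does not depend on $h$. Flipping $h_v$ gives a Kullback--Leibler divergence of at most $3n\eta\Delta^2/V\le0.03$, and hence total variation at most $0.3$. Each wrong sign costs at least $\eta\Delta/V$. This proves the lower bound $c\sqrt{V/n}$.

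\medskip\noindent\emph{Step 2: parameters for the second term.}
In the rest of the proof, $H=\log(en/V)$ and $\mu=k/(nH)$. By Step 1, we may assume that $n/V$ exceeds a large constant and that $\mu\ge(V/n)^{1/(2\alpha)}$. By using fewer labels if necessary, we may also assume that $\mu$ is below a small constant. Put
\begin{align*}
k'=\Big\lfloor\frac k{6V}\Big\rfloor,\qquad D=\lceil\log(10k')\rceil,\qquad w=\frac1{200Dn},\qquad M_0=2k'w .
\end{align*}
Since $(n/V)^{1-1/(2\alpha)}\le k/V\le Hn/V$, the number $k'$ is large, $D\asymp H$, and $VM_0\asymp\mu$.

We next choose a growth factor $R>1$, odds $o\in(0,\sqrt R)$ and a depth $d\ge1$ such that
\begin{align}\label{eq:choice}
\frac{\sqrt R-o}{\sqrt o\,(1+\sqrt R)}\ge\frac{\sigma}{\sqrt{1-\sigma^2}},\qquad 2VM_0\sum_{j=0}^dR^j\le1,\qquad o^dVM_0\ge c\mu^\alpha .
\end{align}
If $\sigma>1/\sqrt2$, take $R=4$, $d=1$ and a small constant $o$.

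If $\sigma<1/\sqrt2$, let $\beta=2\alpha-1\in(0,1)$, and let $x>0$ attain the supremum that defines $\chi(\beta)$. Take $R=e^{4x}$ and $o=R^{1-\alpha}=e^{2(1-\beta)x}$. The left side of the first inequality is then $\sinh(\beta x)/\cosh x$, so it holds with equality. Let $d$ be the largest integer that satisfies the second inequality. Then $d\ge1$ and $R^d\asymp1/\mu$. Hence $o^d\asymp\mu^{\alpha-1}$, which gives the third.

In both cases $d\le CH\le k'$. Put $a=1/(1+o)$ and $\theta_0=(1-o/R)/2\in(0,1/2)$.

\medskip\noindent\emph{Step 3: matching moments.}
By the extremal property of Chebyshev polynomials \citep{rivlin1974}, a polynomial of degree at most $D$ that is bounded by one on $[1,D^2]$ has absolute value at most $\big(\frac{D+1}{D-1}\big)^D\le9$ at zero. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[1,D^2]$ with
\begin{align}\label{eq:nu}
|\nu|([1,D^2])\le9,\qquad \int d\nu=1,\qquad \int t^j\,d\nu(t)=0\quad(1\le j\le D).
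\end{align}
Let $t$ have law $|\nu|(dt)/(9t)$ on $[1,D^2]$, with the remaining mass at zero. Let $\varsigma=(d\nu/d|\nu|)(t)\in\{\pm1\}$, with $\varsigma=1$ when $t=0$. Then
\[\E t\le1,\qquad \E t^2\le D^2,\qquad \E[\varsigma t]=1/9,\qquad \E[\varsigma t^j]=0\quad(2\le j\le D).\]
Take $k'$ independent copies $(t_i,\varsigma_i)$. Since $k'$ is large, Chebyshev's inequality shows that the event
\[\Omega=\Big\{\sum_it_i\le2k',\quad\sum_i\varsigma_it_i\ge k'/18\Big\}\]
has probability at least $0.9$.

\medskip\noindent\emph{Step 4: the hierarchy.}
The set $\X=\Y$ consists of one isolated symbol and $V$ trees, and $g$ is the identity. Each tree has leaves $[i,\pm]$ for $i\le k'$, nodes $(j,\pm)$ for $1\le j\le d$, and a root $\star$. There are at most $6Vk'\le k$ symbols in all.

We describe one tree, with hidden sign $h$. The trees are drawn independently, with signs $h_1,\dots,h_V$. Draw $(t_i,\varsigma_i)_{i\le k'}$ conditioned on $\Omega$. Draw independent uniform signs $s_i$, and put $\theta_i=h\varsigma_is_i$. The parent of $[i,\pm]$ is $(1,\pm s_i)$. The parent of $(j,\pm)$ is $(j+1,\pm)$ if $j<d$, and $\star$ if $j=d$.

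Given $Y$, the covariate $X$ equals $Y$ with probability $a$, and equals the parent of $Y$ otherwise. For the isolated symbol, $X=Y$ always. Let
\[M_j=R^jM_0,\qquad \Delta_j=(-o)^j\Delta_0,\qquad \Delta_0=h\,\theta_0w\sum_i\varsigma_it_i .\]
The labels have the following unnormalized masses:
\begin{center}
\begin{tabular}{l|cccc}
&leaf $[i,\pm]$&node $(j,\pm)$&root&isolated symbol\\
\midrule
source&$wt_i$&$M_j$&$0$&$1$\\
target&$wt_i(1\pm\theta_0\theta_i)$&$M_j\pm\Delta_j$&$0$&$1$
\end{tabular}
\end{center}
The two total masses are equal, and lie in $[1,2]$ by Eq.~\ref{eq:choice}. Normalizing gives $\Prob$ and $\Qrob$. On $\Omega$,
\begin{align}\label{eq:delta}
\theta_0M_0/36\le h\Delta_0\le\theta_0M_0 .
\end{align}
Since $o<R$, it follows that $|\Delta_j|\le\theta_0M_j$. Thus $|\omega-1|\le\theta_0$ everywhere.

The children of $(j,\pm)$ have total source mass at most $M_{j-1}$. Their total target mass exceeds their total source mass by $\pm\Delta_{j-1}$. Because $a\Delta_j+(1-a)\Delta_{j-1}=0$, the source and target masses of the event $X=(j,\pm)$ are equal. By symmetry, the same holds for $X=\star$.

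\medskip\noindent\emph{Step 5: conditioning.}
Delete the rows of the roots from the normalized confusion matrix. This can only decrease its smallest singular value, and it leaves a square matrix indexed by the labels of positive mass. Consider a leaf or node of mass $M$ whose children have total mass $M'\le M/R$. Its diagonal entry is
\[\frac{a\sqrt M}{\sqrt{aM+(1-a)M'}}\ge\frac{a\sqrt R}{\sqrt{aR+1-a}} .\]
The rest of its row has Euclidean norm
\[\frac{(1-a)\sqrt{M'}}{\sqrt{aM+(1-a)M'}}\le\frac{1-a}{\sqrt{aR+1-a}} .\]
The row of the isolated symbol satisfies both bounds as well. Each label has at most one parent, so the off-diagonal parts of different rows have disjoint supports. The operator norm of the off-diagonal part is therefore its largest row norm. By the triangle inequality,
\[\sigma(\Prob)\ge\sigma_0:=\frac{a\sqrt R-(1-a)}{\sqrt{aR+1-a}}=\frac{\sqrt R-o}{\sqrt{(1+o)(R+o)}} .\]
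Since $(1+o)(R+o)-(\sqrt R-o)^2=o(1+\sqrt R)^2$, the ratio $\sigma_0/\sqrt{1-\sigma_0^2}$ is the left side of the first inequality in Eq.~\ref{eq:choice}. Hence $\sigma(\Prob)\ge\sigma$.

\medskip\noindent\emph{Step 6: the cost of a wrong sign.}
Let $\F$ consist of the $2^V$ classifiers that map each root to one of the two nodes $(d,\pm)$ of its tree and fix every other symbol.

At a leaf or at the isolated symbol, only one label is possible. At $X=(j,\pm)$, the label $(j,\pm)$ has joint target mass at least $aM_j(1-\theta_0)$. All other labels together have at most $(1-a)M_{j-1}(1+\theta_0)=aM_j(o/R)(1+\theta_0)$, which is smaller. At the root, the labels $(d,\pm)$ have joint target masses $(1-a)(M_d\pm\Delta_d)$.

So $\F$ contains the Bayes classifier, which predicts $(d,(-1)^dh)$ at the root. After normalization, any other prediction at the root costs at least $(1-a)|\Delta_d|$. Read a guess of $(h_1,\dots,h_V)$ from the predictions of the learner at the roots. If the guess errs on at least $V/10$ trees, then by Eqs.~\ref{eq:choice} and~\ref{eq:delta} the excess risk is at least
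\[\frac V{10}\,(1-a)\,o^d\,\frac{\theta_0M_0}{36}\ge c\mu^\alpha .\]

\medskip\noindent\emph{Step 7: the signs are hidden.}
Replace the two samples by independent Poisson processes, whose intensities are $2n$ times the unnormalized source measure of $(X,Y)$ and the unnormalized target measure of $X$. Except with probability $2e^{-cn}\le0.02$, each has at least $n$ points. In that case we run the learner on $n$ random points of each process, which are i.i.d.\ from $\Prob$ and from $\Qrob_\X$. In the Poisson experiment the trees are independent. It remains to show that, for one tree, the laws of the data under $h=1$ and $h=-1$ are within $0.3$ in total variation.

By Step 4, the target intensity of $X$ at the nodes and the root equals the source intensity. Up to the factor $2n$, it is the sum of a deterministic measure and a mass $(1-a)w\sum_it_i$ at each of $(1,\pm)$. So the data of the tree are a superposition of independent processes: one with a deterministic intensity, and one for each $i\le k'$. Process $i$ consists of
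\begin{itemize}
\item the source points with labels $[i,\pm]$;
\item the target points at $[i,\pm]$;
\item target points at each of $(1,\pm)$, with intensity $2n(1-a)wt_i$.
\end{itemize}
We reveal these processes separately. This description makes sense without conditioning on $\Omega$. Removing the conditioning changes each of the two laws by at most $0.1$, and makes the $k'$ processes i.i.d.

Given the parameters, the size $N$ of process $i$ is Poisson with mean $y=8nwt_i\le D/25$. Given $N$, its points are i.i.d.\ with a law that depends only on $(s_i,\theta_i)$. Let $\Pi_{N,\pm}$ be their joint law given $s_i\theta_i=\pm1$, averaged over $s_i$. Each point is a source point or a target point with probability $1/2$. The law of a source point depends only on $s_i$, and that of a target point only on $\theta_i$. Each of these two signs is uniform given their product. Therefore $\Pi_{N,+}=\Pi_{N,-}$ for $N\le1$.

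The difference between the laws of process $i$ under $h=1$ and $h=-1$ is thus
\[\sum_{N\ge2}\E\Big[\varsigma_i\,e^{-y}\frac{y^N}{N!}\Big]\,(\Pi_{N,+}-\Pi_{N,-}).\]
Expanding $e^{-y}$ and using Step 3, the total variation distance is at most
\[\sum_{j\ge2}\frac{2^j}{j!}\big|\E[\varsigma_iy^j]\big|\le\sum_{j>D}\frac{(2D/25)^j}{j!}\le\sum_{j>D}\Big(\frac{2e}{25}\Big)^j\le4^{-D}\le\frac1{10k'} .\]
Summing over $i$ and restoring the conditioning gives a distance of at most $0.3$.

By Assouad's argument and Step 6, the excess risk is at least $c\mu^\alpha$ with probability at least $0.27-0.02=1/4$ under the prior. The same then holds for some pair $(\Prob,\Qrob)$ in its support.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unlimited}}\label{pf:unlimited}
\begin{proof}
We change the leaves in Appendix~\ref{pf:lower}, with $V=1$, so that $\Qrob_\X$ is deterministic. Keep $k'$, $D$, $w$, $R$, $o$, $a$ and $\theta_0$, and note that $D\asymp\log n$. Now put $M_0=k'wD^2\asymp k\log n/n$, which is small for large $n$. Choose $d$ as in Step 2, so that $d\le k'$ and $o^dM_0\ge cM_0^\alpha$.

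Draw $t_i$ from $|\nu|$ normalized to a probability measure, and let $\varsigma_i=(d\nu/d|\nu|)(t_i)$. By Eq.~\ref{eq:nu}, $\E\varsigma_i\ge1/9$ and $\E[\varsigma_it_i^j]=0$ for $1\le j\le D$. Condition on the event $\sum_i\varsigma_i\ge k'/18$, which has probability at least $0.9$. Put $s_i=h\varsigma_i$.

Give the leaf $[i,\pm]$ source mass $wt_i$ and target mass $w(1\pm\theta_0)$. Give the node $(j,\pm)$ source mass $M_j$ and target mass $M_j\pm\Delta_j$ as before, where now $\Delta_0=\theta_0w\sum_is_i$. Then
\[\theta_0M_0/(18D^2)\le h\Delta_0\le\theta_0M_0 .\]
The children of $(1,\pm)$ have total target mass $k'w\pm\Delta_0$. The cancellation in Step 4 shows that $\Qrob_\X$ does not depend on any of the random parameters, so revealing it gives no information.

The children of $(1,\pm)$ have total source mass at most $M_0$, so Step 5 applies. Since $t_i\ge1$, every target mass is at most $1+\theta_0\le3/2$ times the corresponding source mass. The total source mass is at most $1+2M_0$ times the total target mass. Hence $\omega\le2$ for large $n$, and the description of the Bayes classifier in Step 6 is unchanged.

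In Step 7, process $i$ now contains only source points. Its size is Poisson with mean at most $D/50$, and given its size, its law depends only on $s_i=h\varsigma_i$. The sum over $N$ now starts at $N=1$. Since the moments vanish from $j=1$ on, the same bound $4^{-D}$ holds. The learner therefore gets the sign wrong with probability at least $1/4$. It then pays at least
\[c\,o^dM_0/D^2\ge c\,(k/n)^\alpha/\log^2n .\qedhere\]
\end{proof}

\end{document}
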